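\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[linesnumbered,boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Longest Queue Length in Saturated Torus Networks of Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents circulate along the directed rings of a torus of dimension $d$ with side $m$ and $n=m^d$ nodes. In every round, the switch at each node divides $d$ crossings among its $d$ incoming queues. The goal is to minimize the longest queue with a saturated schedule, i.e., one that keeps at least $d$ agents in every queue. Aliasgari, Englert and Morales-Ponce studied the case $d=2$. We ask what happens when three or more rings share a switch. Fix $d\geq 3$ and $k\geq d+1$, let the ring directions alternate, and let every ring hold $km$ agents. We show that deciding whether a given longest queue length can be attained is PSPACE-complete, that approximating the optimum within any constant factor below $2$ is PSPACE-hard, and that reaching it takes $2^{\Theta(n)}$ rounds in the worst case. Next, we show that after adding one agent to every link, a polynomial-time algorithm reaches the original optimum plus two in $O(km)$ rounds. Finally, we consider deployments whose queues are long compared with their differences. There the optimum is one of two consecutive integers given by a linear program, and deciding which one is NP-complete.
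\end{abstract}

\section{Introduction}

When agents patrol the rings of a network, the switches that keep them from colliding also determine how evenly they are spread. A switch can serve one queue faster only by serving another one more slowly. Aliasgari, Englert and Morales-Ponce~\cite{AEM} studied this effect in the two-dimensional torus. They observed that the conflicts between links close into \emph{conflict cycles}, whose number of agents cannot change while every queue is long enough to use its green time. The average of any conflict cycle is therefore a lower bound on the longest queue.

Conflict cycles rely on a feature of dimension two: a switch that favors one queue has no choice about which queue pays. In a torus of dimension three, it has a choice. What replaces the conflict cycles when three or more rings share a switch? Can the optimal longest queue still be computed, and reached quickly? We answer these questions for saturated schedules in every fixed dimension $d\geq 3$. We know of no earlier study of this case.

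The conflict cycles are replaced by \emph{conflict weights}, which give a lower bound that a linear program computes. However, the optimum becomes intractable. Consider the torus with side $m$ and $n=m^d$ nodes in the setting of~\cite{AEM}, where the ring directions alternate and all rings hold the same number $km$ of agents. For every fixed $k\geq d+1$, we show that it is PSPACE-hard to distinguish deployments whose longest queue can be almost halved from deployments whose longest queue cannot be reduced at all. We also construct deployments with queues of bounded length where the longest queue can be reduced, but reducing it by one agent takes $2^{\Omega(n)}$ rounds. This bound needs no complexity assumption, and it is tight up to the constant in the exponent. In dimension two, $O(km)$ rounds always suffice. The range of $k$ is also best possible, since for $k=d$ there is only one saturated deployment.

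Next, we show that one spare agent per link avoids the long wait. After one agent is added to every link, a rounding algorithm reaches the original optimum plus two in $O(km)$ rounds, for any ring directions. If the directions alternate and the queues are long compared with their differences, the same algorithm needs no additional agents and ends within one agent of the optimum. Removing this last agent of error is NP-hard.

All our hardness results follow from one construction. It stores the variables of a system of linear equations in queues, and it enforces the equations with wire frames drawn along the rings.

\subsubsection*{Organization of the paper}

Section~\ref{sec:model} defines the model and the problem, and Section~\ref{sec:related} discusses earlier work. Conflict weights are introduced in Section~\ref{sec:weights}, and the construction is given in Section~\ref{sec:embed}. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:algo} contains the algorithm and the matching NP-completeness result. Section~\ref{sec:conclusion} lists open problems.

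\section{Model}\label{sec:model}

Fix $d\geq2$ and let $m\geq4$ be even. The torus has node set $\mathbb{Z}_m^d$, and $n=m^d$. Let $\uv_i$ be the $i$-th unit vector. A \emph{ring} of direction $i$ is a cycle $v,v+\uv_i,v+2\uv_i,\dots$, with all its links oriented the same way. Thus, every node has one incoming and one outgoing link in each direction. We write $pred(e)$ for the link that precedes $e$ in its ring. The torus is \emph{alternating} if the ring of direction $i$ through $v$ is oriented from $v$ to $v+\uv_i$ exactly when $\sum_{j\neq i}v_j$ is even.

A \emph{deployment} $W=(w_e)$ gives the number of agents queued in each link. It has \emph{density} $k$, for an integer $k$, if every ring holds exactly $km$ agents. In round $r$, each link receives an integer \emph{green time} $g_e(r)\geq0$, and the green times of the links entering a node add up to $d$.

\begin{definition}[Saturated Schedule]
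A deployment is \emph{saturated} if $w_e\geq d$ for every link $e$. In that case all the green time is used, and the next deployment is
$$w_e(r+1)=w_e(r)-g_e(r)+g_{pred(e)}(r).$$
A schedule is \emph{saturated} if the deployment is saturated in every round.
\end{definition}

For $d=2$ this is the saturated model of~\cite{AEM}. Observe that a queue changes by at most $d$ in a round. Giving green time one to every link leaves a saturated deployment unchanged, so whatever can be reached can also be maintained.

\medskip
\noindent{\bf Problem Statement:} Given a saturated deployment $W$, determine the least longest queue length $\phi(W)$ that a saturated schedule can reach from $W$, and the number of rounds needed to reach it.
\medskip

Throughout the paper, $\|\cdot\|$ is the maximum norm, $\one$ is the all-ones vector, and inequalities between vectors hold entry by entry. Hidden constants may depend on $d$.

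\section{Related Work}\label{sec:related}

The closest work is~\cite{AEM}, which introduces the problem and the conflict cycles for $d=2$. It proposes a centralized and a local algorithm, with round bounds that are polynomial in $n$ and in the standard deviation of the queue lengths. An earlier version of that paper also considers unsaturated schedules, which we do not study. In dimension two, the saturated problem is a system of difference constraints, as in the retiming of circuits by \emph{Leiserson} and \emph{Saxe}~\cite{LS}. Our statement for $d=2$ is an instance of that classical method and is included only for comparison.

\emph{Papadimitriou} and \emph{Tsitsiklis}~\cite{PT} proved that the optimal control of closed queueing networks is EXP-complete. Their networks are stochastic, have several classes of customers, and are part of the input. Our network is a deterministic torus, and an instance can only choose the queue lengths.

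We reduce from a theorem of Gopalan, Kolaitis, Maneva and Papadimitriou~\cite{GKMP} on walks between satisfying assignments. Similar results are known for integer linear systems~\cite{CDEHW,KS}. In these problems the constraints can be chosen freely and one variable changes at a time. In ours, the torus fixes the constraints and all switches act at once. We handle the concurrency by making each change pass through an undecided state, an idea found in the asynchronous constraint logic of Viglietta~\cite{Vig}. De Loera and Onn~\cite{DO} showed that three-way transportation problems can express all bounded integer programs. Our embedding has the same spirit, but it must also preserve the speed of the dynamics and fit in linear volume. For $d=3$, its frames resemble the bendless orthogonal drawings of Eppstein~\cite{Epp}.

The algorithm uses the lattice rounding rule of Conway and Sloane~\cite{CS}. The idea of relaxing a lower bound by one unit in order to connect integer points appears in the work of Bunea and Besag on contingency tables~\cite{BB}.

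\section{Shifts and Conflict Weights}\label{sec:weights}

In this section, we describe a schedule by the extra green time that each link has accumulated. We then extend the conflict cycles to every dimension.

\begin{definition}[Shift]
A \emph{shift} $x$ assigns to each node $v$ real numbers $x_v^1,\dots,x_v^d$ with sum zero. For a link $e=(u,v)$ of direction $i$, let $(\partial x)_e=x^i_u-x^i_v$.
\end{definition}

\begin{lemma}\label{lem:shift}
The saturated schedules from $W$ correspond to the sequences of integer shifts $x(0)=0,x(1),\dots$ such that $x(r+1)-x(r)\geq-1$ and $W+\partial x(r)\geq d$ for all $r$. The deployment in round $r$ is $W+\partial x(r)$.
\end{lemma}

\begin{proof}
Let $e$ be the link of direction $i$ that enters $v$. The correspondence is given by $g_e(r)=1+x^i_v(r+1)-x^i_v(r)$.
\end{proof}

\begin{definition}[Conflict Weight]
A \emph{conflict weight} is a nonzero vector $y\geq0$ on the links such that, at each node, the weight of the outgoing link minus the weight of the incoming link is the same in all $d$ directions.
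\end{definition}

This difference is the coefficient of $x^i_v$ in $y\cdot\partial x$. Hence, the condition says exactly that $y\cdot\partial x=0$ for every shift, and saturated schedules preserve $y\cdot W$. For $d=2$, it says that $y$ is a circulation once the vertical links are reversed. The directed cycles of that graph are the conflict cycles of~\cite{AEM}.

Let $\lambda(W)$ be the minimum of $\max_e(W+\partial x)_e$ over all shifts. For $W\geq a$, let $\lambda_a(W)$ be the same minimum subject to $W+\partial x\geq a$. Lemma~\ref{lem:shift} and linear programming duality give
\begin{equation}\label{eq:bound}
\phi(W)\;\geq\;\lambda_d(W)\;\geq\;\lambda(W)\;=\;\max_{y}\frac{y\cdot W}{y\cdot\one},
\end{equation}
where $y$ ranges over the conflict weights.

The alternating torus has conflict weights with small support. A \emph{cube} consists of the nodes $c+\{0,1\}^d$, where all coordinates of $c$ have the same parity, and the $\gamma=d2^{d-1}$ links between them.

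\begin{lemma}\label{lem:cube}
In the alternating torus, every link lies in exactly one cube. For every shift $x$, the sum of $\partial x$ over a cube is zero.
\end{lemma}

\begin{proof}
A cube contains the link between $v$ and $v+\uv_i$ exactly when $c_i=v_i$ and $c_j\in\{v_j-1,v_j\}$ for $j\neq i$. The parity of $v_i$ then determines $c$.

Consider a node $c+\varepsilon$ of the cube. Its cube link of direction $i$ is outgoing exactly when $\varepsilon_i+\sum_{j\neq i}(c_j+\varepsilon_j)$ is even. This parity does not depend on $i$. Thus, the cube links at a node are all outgoing or all incoming, and the indicator vector of the cube is a conflict weight.
\end{proof}

Consequently, a cube with exactly $d$ agents in each link never changes under a saturated schedule. We use such cubes to build rigid bars.

\section{Embedding Linear Systems in the Torus}\label{sec:embed}

In this section, $d\geq3$ and the torus is alternating. We first draw a system of equations in an auxiliary grid $\mathbb{Z}^d$. Next, we turn each change of the variables into a shift on the drawing. Finally, we transfer the drawing to the torus.

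\begin{definition}[Sum System]
A \emph{sum system} has variables $\xi_j$, $j\in J$, and equations, each stating that two or three distinct variables add up to a given integer. Every variable occurs in some equation. A \emph{solution} is a real vector, of any signs, that satisfies the equations. The variables and the equations are the \emph{items} of the system. For positive integers $L$ and $D$, an \emph{$(L,D)$-layout} is an injective map $p$ from the items to $\{0,\dots,L-1\}^d$ such that $\|p(t)-p(j)\|\leq D$ whenever variable $j$ occurs in equation $t$.
\end{definition}

Fix a system and an $(L,D)$-layout. Let $C=(8D+1)^d$. Give each item $I$ a color $\chi(I)\in\{0,\dots,C-1\}$ that encodes $p(I)$ modulo $8D+1$. Distinct items at distance at most $8D$ then have distinct colors. Let
$$o(I)=8C\,p(I)+8\chi(I)\,\one\in\mathbb{Z}^d.$$
The \emph{terminal} of a variable $j$ is the point $o(j)$. An equation $t$ with $l$ variables has the $l$ terminals $\kappa(a)=o(t)+2a(\uv_2+\uv_3)$, $1\leq a\leq l$. We call $\kappa(a)$ the \emph{copy} of the $a$-th variable of $t$. For a terminal $\tau$, let $\tau_1$ be its first coordinate and let $\tau^*\in\mathbb{Z}^{d-1}$ consist of the remaining ones.

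Equation $t$ receives $l+1$ \emph{frames}, numbered $f=0,\dots,l$. Each frame has some terminals and a \emph{base}, which is a graph drawn in the coordinates $2,\dots,d$.
\begin{itemize}
\item The terminals of frame $0$ are the $l$ copies. In coordinates $2$ and $3$, relative to $o(t)$, consider the polygon with corners
$$(2,2),(2,4),(4,4),(4,2)\quad\mbox{or}\quad(2,2),(2,4),(4,4),(4,6),(6,6),(6,2),$$
for $l=2$ or $l=3$, respectively. The base consists of the corners and edges of the product of this polygon with $[0,2]^{d-3}$, again relative to $o(t)$.
\item The terminals of frame $f\geq1$ are $o(j)$ and $\kappa(f)$, where $j$ is the $f$-th variable of $t$. They differ in every coordinate, because $\chi(j)\neq\chi(t)$. The base consists of the corners and edges of the box with opposite corners $o(j)^*$ and $\kappa(f)^*$.
\end{itemize}
The frame has a \emph{left end} and a \emph{right end}. These are the base placed at the first coordinates
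$$\alpha=o(t)_1+2f-8C(D+1)\qquad\mbox{and}\qquad\beta=o(t)_1+2f+8C(D+1).$$
Corresponding corners of the two ends are joined by edges of direction $1$.

Every frame is a bipartite graph with one edge of each direction at each corner. Its edges meet only at common corners, and its corners have even coordinates. Each of its terminals $\tau$ satisfies $\alpha<\tau_1<\beta$, since $|\tau_1-o(t)_1|\leq 8C(D+1)-8$. Hence, $\tau$ lies on an edge of direction $1$, which we call the \emph{$\tau$-edge} of the frame. Different frames may intersect, but only in restricted ways.

\begin{lemma}\label{lem:frames}
(a) The ends of distinct frames are disjoint. (b) If a frame $F'$ meets the $\tau$-edge of a frame $F$, then $\tau$ is a terminal of $F'$, and the common points lie on the $\tau$-edge of $F'$.
\end{lemma}

\begin{proof}
The frames of $t$ lie within distance $8C(D+2)$ of $8Cp(t)$. Suppose that frames of $t$ and $t'$ meet. Then $\|p(t)-p(t')\|\leq2D+4$. Any two among $t$, $t'$ and their variables are thus at distance at most $4D+4\leq8D$, so distinct ones have distinct colors.

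The ends of frame $f$ of $t$ have first coordinate $8\chi(t)+2f$ modulo $8C$, where $0\leq 2f\leq 6$. This proves (a).

Reducing modulo $8C$ also shows that distinct terminals of $F$ and $F'$ differ in both the second and the third coordinate. Every corner of $F'$ takes each of these two coordinates from a terminal of $F'$. Every point of $F'$ differs from a corner in at most one coordinate, so it shares its second or third coordinate with a terminal of $F'$. For a point on the $\tau$-edge of $F$, this terminal must be $\tau$. Finally, the line of direction $1$ through $\tau$ meets $F'$ exactly in its $\tau$-edge.
\end{proof}

A \emph{segment} joins two points $q$ and $q+\uv_i$ of $\mathbb{Z}^d$. The \emph{register} of a terminal $\tau$ is the segment from $\tau$ to $\tau+\uv_1$. All other segments contained in frames are \emph{rigid}. The \emph{rod} of $\tau$ is the set of points of $\tau$-edges whose first coordinate is at most $\tau_1$. Lemma~\ref{lem:frames}(b) has three consequences:
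\begin{itemize}
\item A frame contains only the registers of its own terminals.
\item For $\tau\neq\tau'$, every $\tau$-edge is disjoint from every $\tau'$-edge.
\item The rod of $\tau$ meets no right end. It meets a left end only at the corner $\tau^*$ of a frame with terminal $\tau$.
\end{itemize}

Let $\delta$ denote a difference of two solutions. Put $\delta_\tau=\delta_j$ if $\tau=o(j)$, and $\delta_\tau=(-1)^d\delta_j$ if $\tau$ is a copy of $j$. A \emph{symbol} is one of the expressions $0$, $\delta_j$ or $-\delta_j$.

\begin{lemma}\label{lem:field}
There are symbols $X^i_q$, for $q\in\mathbb{Z}^d$ and $1\leq i\leq d$, that are zero outside the frames and satisfy $\sum_iX^i_q=0$ for every $\delta$. On every segment, $X^i_q-X^i_{q+\uv_i}$ is a symbol. It is $0$ on the rigid segments and $\delta_\tau$ on the register of $\tau$.
\end{lemma}

\begin{proof}
First, we label the edges of each base with symbols. The labels at a corner will add up to $-\delta_\tau$ if the corner is $\tau^*$ for a terminal $\tau$ of the frame, and to zero otherwise.

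In a frame $f\geq1$, take a path of $d-1$ edges from $o(j)^*$ to $\kappa(f)^*$ and label it $-\delta_j,\delta_j,-\delta_j,\dots$. The last label is $(-1)^{d-1}\delta_j=-\delta_{\kappa(f)}$. In frame $0$, label a path of two polygon sides from $\kappa(1)^*$ to $\kappa(2)^*$ with $-\delta_{\kappa(1)},\delta_{\kappa(1)}$. If $l=3$, also label the two sides from $\kappa(3)^*$ to $\kappa(2)^*$ with $-\delta_{\kappa(3)},\delta_{\kappa(3)}$. The sum at $\kappa(2)^*$ is correct because $\sum_a\delta_{\kappa(a)}=0$. All other labels are zero.

Now we define $X$. Entries that are not mentioned are zero.
\begin{itemize}
\item At a corner of a left end, $X^i$ is the label of its edge of direction $i$, for $i\geq2$. If the corner is $\tau^*$ for a terminal $\tau$ of the frame, then $X^1=\delta_\tau$.
\item At an interior point of an edge of a left end, with direction $i$ and label $\mu$, we set $X^i=\mu$ and $X^{i'}=-\mu$ for one index $i'\in\{2,3\}\setminus\{i\}$.
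\item At a point of the rod of $\tau$ that is on no left end, $X^1=\delta_\tau$ and $X^2=-\delta_\tau$.
\end{itemize}
By Lemma~\ref{lem:frames}, each point is covered by at most one rule and receives a single value. The entries at each point add up to zero. Moreover, $X^1=\delta_\tau$ on the whole rod of $\tau$, and $X^1=0$ outside the rods.

Consider a frame segment of direction $1$. If one endpoint is on the rod of $\tau$, the segment lies on a $\tau$-edge. Then either both endpoints are on the rod, or the segment is the register and the difference is $\delta_\tau$. If no endpoint is on a rod, both values are zero. A frame segment of direction $i\geq2$ lies in an end. In a left end, $X^i$ is the same label at both endpoints. A right end meets no left end and no rod, so $X=0$ on it.

Finally, consider a segment of direction $i$ that is in no frame. One endpoint has an odd $i$-th coordinate. If this point were on a frame, it would be interior to an edge of direction $i$, and that edge would contain the segment. Hence, $X=0$ there, and the difference is a symbol.
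\end{proof}

\begin{theorem}\label{thm:embed}
For each $d\geq3$ there is a constant $c$ with the following property. Let $k\geq d+1$ and $R\geq1$ be integers. Consider a sum system that has an $(L,D)$-layout, an integer solution, and a solution in $[0,R]^J$. Choose offsets $\omega_j\in\{0,\dots,R\}$. For every even $m\geq c(k+R)D^d(L+D)$, there are distinct links $e_j$ of the alternating torus and a vector $W(\xi)$ of link loads for each solution $\xi$, such that:
\begin{enumerate}
\item Every ring has total load $km$. The load of $e_j$ is $d+\omega_j+\xi_j$. Every other load has the form $d+\xi_j$ or $d+R-\xi_j$, or is an integer constant in $[d,k+1]$.
\item For any two solutions, $W(\xi')=W(\xi)+\partial x$ for a shift $x$ with $\|x\|\leq\|\xi'-\xi\|$. The shift is integer if $\xi'-\xi$ is.
\item Let $W'=W(\xi)+\partial x$ for any shift $x$. If $w'_e\geq d$ on all links other than the $e_j$, then $(w'_{e_j}-d-\omega_j)_{j\in J}$ is a solution.
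\end{enumerate}
The construction takes time polynomial in $m$ and the size of the input.
\end{theorem}

\begin{proof}
Replace each point $q$ by the \emph{block} of nodes $4q+\{-1,0,1,2\}^d$. The blocks of the frames and their neighboring nodes fit in a box $\Lambda$ of side $\ell=O(D^d(L+D))$. Choose $c$ so that $m\geq(k+2R+1)\ell$, and regard $\Lambda$ as part of the torus. Let $x(\delta)$ be the shift that equals $X_q$ on the block of each frame point $q$ and is zero elsewhere.

By Lemma~\ref{lem:field}, $\partial x(\delta)$ assigns a symbol to every link. The symbol is $0$ inside a block and outside $\Lambda$. The segment from $q$ to $q+\uv_i$ corresponds to a path of four links from $4q$ to $4q+4\uv_i$. This path is oriented forward, since the other coordinates are even. Its third link joins the two blocks. For the register of $\tau$, call this link $e_\tau$. It has symbol $\delta_\tau$. Let $e_j=e_{o(j)}$.

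Give a link of $\Lambda$ the load $d$, $d+\xi_j$ or $d+R-\xi_j$ according to whether its symbol is $0$, $\delta_j$ or $-\delta_j$. Add $\omega_j$ to the load of $e_j$. The links outside $\Lambda$ will have constant loads. Then $W(\xi')-W(\xi)=\partial x(\xi'-\xi)$, which proves Property~2.

Consider a ring with $\ell'\leq\ell$ links in $\Lambda$. Since $\partial x$ adds up to zero on a ring, the total load of these links is the same for all solutions. The integer solution shows that it is an integer. The solution in $[0,R]^J$ shows that it lies between $d\ell'$ and $(d+2R)\ell'$. Thus, it differs from $k\ell'$ by at most $(k+2R)\ell\leq m-\ell$. We can therefore give the remaining links of the ring loads in $\{k-1,k,k+1\}$ so that its total is $km$. This proves Property~1.

For Property~3, consider a link $e$ on the path of a frame segment, other than a link $e_\tau$. The cube of $e$ extends at most one step away from the path. Hence, it lies in a single block, unless $e$ is the third link of the path. In that case it lies in the two blocks of a rigid segment. In both cases, all links of the cube have symbol $0$, none is an $e_j$, and all have load $d$ in $W(\xi)$. None of these loads decreases in $W'$, so Lemma~\ref{lem:cube} gives $(\partial x)_e=0$.

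Now fix a frame and give its corners signs $\epsilon(q)=\pm1$ according to the bipartition. Every corner has one edge in each direction. Therefore,
$$0=\sum_{q}\epsilon(q)\sum_{i=1}^d x^i_{4q}=\sum_{qq'}\epsilon(q)\,\bigl(x^i_{4q}-x^i_{4q'}\bigr).$$
The last sum is over the edges $qq'$ of the frame, where $i$ is the direction of the edge and $q$ is its lower endpoint. Each difference is the sum of $\partial x$ along the edge. It equals $z_\tau=(\partial x)_{e_\tau}$ on a $\tau$-edge and zero on any other edge. Thus, frame $f\geq1$ gives $z_{\kappa(f)}=(-1)^dz_{o(j)}$. In frame $0$, the copies have the same sign, which gives $\sum_az_{\kappa(a)}=0$. Hence, the numbers $z_{o(j)}$ add up to zero in every equation. Since $w'_{e_j}-d-\omega_j=\xi_j+z_{o(j)}$, the theorem follows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we use Theorem~\ref{thm:embed} to build a deployment whose longest queue can be reduced only after the network has carried out a computation.

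First, we write Boolean constraints as a sum system. Suppose that we are given some bits, some clauses, and some further \emph{lists} of literals. Each clause or list has at most $R$ literals, on distinct bits. For every bit $z$, take variables $z,\bar z$ and the equation $z+\bar z=1$. For every clause or list with literals $l_1,\dots,l_h$, take new variables $\pi_a,\bar\pi_a$ and the equations
$$\pi_{a-1}+l_a+\bar\pi_a=R,\qquad \pi_a+\bar\pi_a=R\qquad(1\leq a\leq h),$$
where the term $\pi_0$ is omitted. They force $\pi_a=l_1+\dots+l_a$. We call $\pi_h$ the \emph{counter} of the clause or list. For a clause, add a \emph{slack} variable $\eta$ and the equation $\eta+\bar\pi_h=R-1$, which forces $\eta=\pi_h-1$. These formulas give the following facts.
\begin{itemize}
\item Any real values of the bits extend to a unique solution, which is integer if the bits are. Flipping one bit changes every variable by at most one.
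\item If the bits lie in $[0,1]$ and the literals of each clause add up to at least one, the solution lies in $[0,R]^J$.
\item In an integer solution with nonnegative literals and slacks, the bits form a satisfying assignment.
\end{itemize}

Let $\Phi$ be a CNF formula on $\nu$ variables, in which every clause has at most three literals, on distinct variables. A \emph{walk} is a sequence of satisfying assignments in which each step flips one variable. Let $A$ be a satisfying assignment and let $T$ be a set of \emph{target} literals. A walk is \emph{successful} if it starts at $A$ and ends with all target literals true.

Fix $k\geq d+1$ and $R\geq k+1$. The switches act concurrently, so we must prevent them from jumping between distant assignments. We replace each variable $y$ of $\Phi$ by a \emph{slider}. This is a list of bits $y_1,\dots,y_{d+1}$ with the clauses $y_{a+1}\to y_a$. In $\Phi$ and in $T$, we replace the literal $y$ by $y_{d+1}$ and the literal $\neg y$ by $\neg y_1$. Thus, the first holds when the counter of the slider is $d+1$, and the second holds when it is $0$. In between, neither holds.

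We also add $R$ \emph{key} bits, with clauses stating that each key implies each target literal. Let $\theta$ be the counter of the list of negated keys. Let $\xi^0$ be the solution in which the sliders represent $A$ and all keys are false. Given a layout, we apply Theorem~\ref{thm:embed} with offset $R$ for $\theta$ and offset zero for all other variables, and we put $W=W(\xi^0)$. This deployment is saturated and has density $k$. The link $e_\theta$ holds $d+2R$ agents, and every other link holds at most $d+R$.

\begin{lemma}\label{lem:lock}
If there is a successful walk, then $\phi(W)=d+R$. If a saturated schedule brings the longest queue below $d+2R$ in round $r$, then there is a successful walk with at most $r\nu$ steps.
\end{lemma}

\begin{proof}
Consider any saturated schedule. By Lemma~\ref{lem:shift} and Property~3, the links $e_j$ describe an integer solution in every round. All variables with offset zero are nonnegative. Hence, the bits satisfy all clauses, and $\theta$ is the number of false keys. In particular, $\phi(W)\geq d+R$.

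Let $Q_i$ be the set of assignments that agree with every slider whose counter is $0$ or $d+1$ in round $i$. It is a face of the Boolean hypercube, all its members satisfy $\Phi$, and $Q_0=\{A\}$. A queue changes by at most $d$ in a round, so no counter moves between $0$ and $d+1$ in one round. Therefore, we can choose $A_i\in Q_{i-1}\cap Q_i$ for $1\leq i\leq r$. We have $A_1=A$, and $A_i$ is joined to $A_{i+1}$ by at most $\nu$ flips inside $Q_i$. If the longest queue is below $d+2R$ in round $r$, some key is true, and so $A_r$ satisfies all target literals. This proves the second claim.

For the first claim, follow a successful walk. When it flips $y$, move the slider of $y$ to its other end, one bit at a time. All clauses remain true, because a clause of $\Phi$ that holds both before and after the flip has a true literal on another variable. At the end, set the keys to true one at a time. By Property~2, each bit flip is realized by an integer shift of norm at most one, and hence by one round. All solutions visited lie in $[0,R]^J$, so the schedule is saturated. It ends with $\theta=0$ and longest queue $d+R$.
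\end{proof}

We use the following result of~\cite[Section 3.3]{GKMP}: given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether a walk joins them.

\begin{theorem}\label{thm:pspace}
Fix $d\geq3$ and $k\geq d+1$, and consider saturated deployments of density $k$ in the alternating torus. For every fixed $R\geq k+1$, it is PSPACE-hard to distinguish $\phi(W)=d+R$ from $\phi(W)=\max_ew_e=d+2R$. Consequently, deciding whether $\phi(W)$ is at most a given number is PSPACE-complete, and approximating $\phi(W)$ within any constant factor below $2$ is PSPACE-hard.
\end{theorem}

\begin{proof}
Let $A$ be the first assignment and let $T$ consist of the literals that are true in the second. Take $L$ and $D$ equal to the number of items, so that any injective map is a layout. Then $m$ can be chosen polynomial in the size of $\Phi$. By Lemma~\ref{lem:lock}, $\phi(W)$ is $d+R$ if the walk exists and $d+2R$ otherwise. The ratio of these values tends to $2$ as $R$ grows.

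For membership, guess a schedule round by round and store only the current deployment. This takes nondeterministic polynomial space, which equals PSPACE by Savitch's theorem.
\end{proof}

To bound the number of rounds, we need a formula with long walks that fits in linear volume. We encode the Chinese rings puzzle, whose states follow the Gray code~\cite[Section 7.2.1.1]{Knuth}.

\begin{theorem}\label{thm:rounds}
Fix $d\geq3$ and $k\geq d+1$. For every sufficiently large even $m$, the alternating torus has a saturated deployment of density $k$ with longest queue $d+2k+2$ and optimum $d+k+1$, in which every saturated schedule needs $2^{\Omega(n)}$ rounds to reduce the longest queue at all. Conversely, every saturated deployment of density $k$ can reach its optimum in $2^{O(n)}$ rounds. The constants depend on $d$ and $k$.
\end{theorem}

\begin{proof}
Let $\Phi$ have variables $a_i,b_i,z_i$ for $1\leq i\leq s$, and the clauses
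$$\neg a_i\vee\neg b_i,\qquad z_i\to b_i,\qquad z_i\to z_{i-1},\qquad a_i\vee b_i\vee a_{i-1},\qquad a_i\vee b_i\vee z_{i-2}.$$
Clauses with an index below $1$ are omitted. In $A$, exactly the $b_i$ are true. The target is $a_s$.

Along a walk, let $c_i=1$ if $a_i$ was true more recently than $b_i$, and $c_i=0$ otherwise. Just before $c_i$ changes, both $a_i$ and $b_i$ are false. For $i\geq2$, the clauses then force
\begin{equation}\label{eq:move}
c_{i-1}=1\quad\mbox{and}\quad c_1=\dots=c_{i-2}=0.
\end{equation}
Let $N=\sum_i2^{i-1}(c_i\oplus\dots\oplus c_s)$. Changing $c_i$ complements the lowest $i$ binary digits of $N$. Condition~(\ref{eq:move}) says that these digits are $01\cdots1$ or $10\cdots0$. Hence, the changes of $c_1$ and the changes allowed by~(\ref{eq:move}) are exactly those that change $N$ by one. Initially $N=0$, and $c_s=1$ means $N\geq2^{s-1}$. Thus, a successful walk has at least $2^{s-1}$ steps.

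Each allowed change can be carried out. Set $z_1,\dots,z_{i-2}$ to true in this order. Make the true one of $a_i,b_i$ false, and then make the other true. Finally, reset the $z$'s in reverse order. Hence, a successful walk exists.

Build the sum system with $R=k+1$. Assign the items of each slider and clause to the corresponding index $i$, and the items of the keys to index $s$. Each index has $O(1)$ items, and an equation of index $i$ involves only the indices $i-2$, $i-1$ and $i$. Place the items in order of index along a Hamiltonian path of the grid $\{0,\dots,L-1\}^d$. This is a layout with $D=O(1)$ and $L=O(s^{1/d})$. Therefore, Theorem~\ref{thm:embed} applies with $s=\lfloor\varepsilon n\rfloor$ for a constant $\varepsilon>0$. By Lemma~\ref{lem:lock}, the optimum is $d+k+1$, and any reduction takes at least $2^{s-1}/(3s)=2^{\Omega(n)}$ rounds.

For the upper bound, each of the $dn/m$ rings has $\binom{km+m-1}{m-1}\leq2^{(k+1)m}$ states. A shortest schedule repeats no deployment, so it has at most $2^{(k+1)dn}$ rounds.
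\end{proof}

\section{Approximating the Longest Queue Length}\label{sec:algo}

In this section, we show that a little room above the saturation level makes the problem easy to approximate. The idea is to move along a straight line toward an optimal real shift and to round at every step. The first lemma makes the line short, and the second bounds the rounding error. Both hold for any orientation of the rings.

\begin{lemma}\label{lem:short}
Suppose that every ring of $W$ holds at most $km$ agents and that $W+\partial x\geq0$. Then one can compute a shift $x'$ with $\partial x'=\partial x$ and $\|x'\|\leq d2^dkm$ in polynomial time. It is integer if $x$ is.
\end{lemma}

\begin{proof}
For a function on the nodes, let $Z_i$ be the operator that evaluates it with the $i$-th coordinate set to zero. These operators commute, and $Z_i^2=Z_i$. Let $h^i=x^i-Z_ix^i$. Up to sign, each value of $h^i$ is the change in the load of an arc of a ring. Hence, $\|h^i\|\leq km$.

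Let $H=-\sum_ih^i=\sum_iZ_ix^i$. The second expression shows that $\prod_i(1-Z_i)H=0$. Therefore, $H=\sum_ic^i$, where $c^i=Z_i\prod_{j<i}(1-Z_j)H$. The function $c^i$ is constant on the rings of direction $i$, and $\|c^i\|\leq2^{d-1}dkm$. Take $x'^i=h^i+c^i$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $x$ be a shift and let $M\geq d\|x\|$ be a positive integer. There are integer shifts $x(0)=0,x(1),\dots,x(M)$ such that
$$\|x(r+1)-x(r)\|\leq1\qquad\mbox{and}\qquad\|\partial x(r)-\tfrac{r}{M}\,\partial x\|<2.$$
For $d=2$, the bound $2$ can be replaced by $1$. If $x$ is integer, then $x(M)=x$.
\end{lemma}

\begin{proof}
At each node, the fractional parts of the entries of $\frac rMx$ add up to an integer $h$. Round up the $h$ entries with the largest fractional parts, and round down the others. The errors add up to zero, and any two differ by at most one. Hence, each has absolute value at most $1-1/d$, which gives the second inequality. Consecutive shifts are integer and differ by at most $2(1-1/d)+1/d<2$, which gives the first.

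For $d=2$, round $(a,-a)$ to $(\lfloor a\rfloor,-\lfloor a\rfloor)$ instead. Consecutive values again differ by at most one. The errors in each direction now lie in one half-open unit interval.
\end{proof}

\begin{algorithm}[ht!]
\caption{Rounding}\label{alg:round}
\KwIn{a deployment $W$ and an integer $a$ with $W\geq a$}
Find a shift $x$ that attains $\lambda_a(W)$ by linear programming\;
Shorten $x$ by Lemma~\ref{lem:short} and let $M=\lceil d\|x\|\rceil+1$\;
In round $r<M$, use the green times $1+x(r+1)-x(r)$ given by Lemma~\ref{lem:round}\;
From round $M$ on, give every link green time one\;
\end{algorithm}

\begin{theorem}\label{thm:algo}
Consider any orientation of the rings and a saturated deployment $W$ with at most $km$ agents in each ring. In each of the following cases, Algorithm~\ref{alg:round} computes every round in polynomial time, keeps the network saturated, and reaches the stated longest queue length in $O(km)$ rounds.
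\begin{enumerate}
\item If $d=2$, it reaches $\phi(W)=\lceil\lambda_2(W)\rceil$.
\item If $W\geq d+1$, it reaches at most $\lceil\lambda_{d+1}(W)\rceil+1$.
\item Started from $W+\one$, it reaches at most $\phi(W)+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $M=O(km)$ by Lemma~\ref{lem:short}. Every vector $W+\frac rM\partial x$ is at least $a$, because it is a convex combination of $W$ and $W+\partial x$. In the first case, take $a=2$. The actual queue lengths are integers at distance less than one from this vector. Thus, they stay at least $2$ and end at most $\lceil\lambda_2(W)\rceil$, which is optimal by~(\ref{eq:bound}).

In the second case, take $a=d+1$. The distance is less than two, so the queues stay at least $d$ and end at most $\lceil\lambda_{d+1}(W)\rceil+1$. The third case follows from the second, since $\lambda_{d+1}(W+\one)=\lambda_d(W)+1\leq\phi(W)+1$.
\end{proof}

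Observe that additional agents can almost halve the optimum. In a negative instance of Theorem~\ref{thm:pspace}, we have $\phi(W)=d+2R$. However, the second assignment with all keys true is a solution, so $\lambda_d(W)\leq d+R$. Hence, $\phi(W+\one)\leq d+R+2$.

Some deployments already have the room that the algorithm needs. We call $W$ \emph{heavy} if
$$\min_ew_e\;\geq\;d+1+(\gamma-1)\bigl(\max_ew_e-\min_ew_e\bigr),\qquad\mbox{where }\gamma=d2^{d-1}.$$

\begin{theorem}\label{thm:heavy}
Fix $d\geq3$. Every heavy deployment in the alternating torus satisfies
$$\lceil\lambda(W)\rceil\leq\phi(W)\leq\lceil\lambda(W)\rceil+1,$$
and Algorithm~\ref{alg:round} reaches at most the larger value. Deciding whether a heavy deployment has $\phi(W)=\lceil\lambda(W)\rceil$ is NP-complete. This holds even for deployments of any fixed density $K\geq d+5\gamma$ with all queue lengths in $[K-3,K+2]$.
\end{theorem}

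\begin{proof}
Let $W$ be heavy and suppose that $W+\partial x\leq\max_ew_e$. By Lemma~\ref{lem:cube}, every entry of $W+\partial x$ is at least $\gamma\min_ew_e-(\gamma-1)\max_ew_e\geq d+1$. Hence, $\lambda_{d+1}(W)=\lambda(W)$, and the bounds follow from~(\ref{eq:bound}) and Theorem~\ref{thm:algo}.

If such an $x$ is integer, Lemma~\ref{lem:round} gives a saturated schedule that reaches $W+\partial x$ exactly. Thus, for $B\leq\max_ew_e$,
\begin{equation}\label{eq:ip}
\phi(W)\leq B\quad\mbox{if and only if}\quad W+\partial x\leq B\mbox{ for some integer shift }x.
\end{equation}
By Lemma~\ref{lem:short}, the shift can be chosen of polynomial size. The problem is therefore in NP.

For hardness, we reduce from satisfiability with exactly three distinct variables in each clause. Write the formula as a sum system with $R=3$, as at the start of Section~\ref{sec:lower}, without sliders or keys. Setting all bits to $0$ gives an integer solution $\xi^0\in[-1,3]^J$. Setting all bits to $1/2$ gives a solution $\xi'\in[0,3]^J$. Apply Theorem~\ref{thm:embed} with $k=d+1$, zero offsets, and a layout as in Theorem~\ref{thm:pspace}. The entries of $W(\xi^0)$ lie in $[d-1,d+4]$. Let
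$$\widehat W=(K+d+1)\one-W(\xi^0).$$
This deployment has density $K$ and entries in $[K-3,K+2]$, so it is heavy.

Observe that $\widehat W-\partial x\leq K+1$ exactly when $W(\xi^0)+\partial x\geq d$. Property~2 applied to $\xi'$ gives $\lambda(\widehat W)\leq K+1$. The cubes along the rigid segments have $K+1$ agents in each link, so $\lambda(\widehat W)=K+1$. By Properties~2 and~3, an integer shift with $W(\xi^0)+\partial x\geq d$ exists exactly when the formula is satisfiable. By~(\ref{eq:ip}), this is equivalent to $\phi(\widehat W)=K+1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the complexity of the optimal longest queue length, and the worst-case number of rounds up to the constant in the exponent, for saturated alternating tori of fixed dimension $d\geq3$ and fixed density $k\geq d+1$. Several questions remain open. By Lemma~\ref{lem:cube}, leaving the deployment unchanged is within a factor $d2^{d-1}$ of the optimum, while we prove hardness only for factors below $2$. Our lower bounds use the cubes of the alternating torus, and we have not extended them to other orientations. They also do not apply to schedules that let a queue fall below $d$. Finally, Algorithm~\ref{alg:round} is centralized, and it would be interesting to match its guarantee with a rule that reads only nearby queues.

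\end{document}
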